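\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\BB}{\mathcal{B}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\FF}{\mathcal{F}}
\newcommand{\GG}{\mathcal{G}}
\newcommand{\risk}{\mathrm{risk}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\title{Optimal Maximum Margin Learning\\ with Heavy-Tailed Data and Spectral Kernels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Mahoney and Narayanan showed that a maximum margin classifier with margin $\Delta$ on $\ell$ samples has risk $\tilde O(r/(\Delta\sqrt\ell))$ when the data are unbounded but have second moment $r^2$. We determine the optimal risk for \emph{every} law of the norm of the data, and we show that the ordinary maximum margin classifier attains it with high probability. In a Hilbert space the rate is $\inf_{t\ge1}\{t/\ell+\PP(\|x\|^2>t\Delta^2)\}$, with no logarithmic factor and no moment assumption. The analogous bound holds in every $p$-uniformly smooth Banach space and is optimal in $\ell_p$. The recent sharp bound of Hanneke and Kontorovich in terms of the largest training radius is a special case, up to the constant. A refinement, proved by sending the classifier through a Gaussian channel, gives optimal rates for heavy-tailed features with power-law decay and for Diffusion Maps with power-law spectrum. Both improve the earlier rates by a power of $\ell$. Finally, we bound the annealed entropy of gap-tolerant classifiers in spaces of type $p$, sharply for every law of the norm.
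\end{abstract}

\section{Introduction}

Margin bounds usually charge for the longest feature vector. For heavy-tailed data, and for spectral features of graphs with localized eigenvectors, this is far too much, since the longest vector is an outlier whose length grows with the sample or with the graph. In this paper, we determine what such outliers cost. Each point can either be kept, at a price that depends on its length, or be discarded, at a price of $1/\ell$. The maximum margin classifier achieves the best such trade-off without any truncation or tuning, and no learning rule does better in the worst case.

\subsection{Overview of the problems}

Let $\ell$ labeled points be drawn independently from a distribution $\PP$, and let $\hat f$ be the maximum margin affine classifier, with margin at least $\Delta$. Mahoney and Narayanan~\cite{MN} proved that if the data lie in a Hilbert space and $\E\|x\|^2=r^2$, then with probability $1-\delta$,
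\begin{equation}\label{eq:MN}
\risk(\hat f)\le\frac{\tilde O(r\sqrt\ell/\Delta)+\ln(1/\delta)}{\ell}.
\end{equation}
Their two main theorems apply (\ref{eq:MN}) to features whose $j$th entry is $O(j^{-\alpha})$, $\alpha>1$, and to Diffusion Maps. They also extend it to Banach spaces of type $p$.

More recently, Hanneke and Kontorovich~\cite{HK} proved that in a Hilbert space, for the classifier without an offset,
\begin{equation}\label{eq:HK}
\risk(\hat f)\le C\,\frac{\max_i\|x_i\|^2/\Delta^2+\ln(1/\delta)}{\ell}.
\end{equation}
This is optimal over a ball. If the norm has a Pareto tail of index $s$, however, then (\ref{eq:HK}) has order $\ell^{-1+2/s}$, which does not tend to zero for $s\le2$. The bound (\ref{eq:MN}) is never better than $\ell^{-1/2}$. Neither bound improves when the coordinates or the eigenvalues decay.

\subsection{Summary of our main results}

We use two conventions. First, each upper bound on $\risk(\hat f)$ holds, for any $\ell\ge1$ and $\delta\in(0,1)$, \emph{with probability at least $1-\delta$, simultaneously for all $\Delta>0$ such that the sample is separable with margin $\Delta$}. Thus $\Delta$ may be the observed margin. These bounds hold both with and without an offset, and constants depend only on their subscripts. Second, we call a class of distributions \emph{$d$-hard} if every learning rule, linear or not, has risk at least $d/(16\ell)$ with probability at least $1/7$ on some member of the class. Other definitions are in Section~\ref{sec:background}.

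Our first result concerns the tail of the norm. Hilbert spaces are the case $p=q=2$, $K=1$.

\begin{theorem}[Arbitrary Tails]\label{thm:tails}
Let the data lie in a $p$-uniformly smooth Banach space with constant $K$, where $1<p\le2$, and let $q=p/(p-1)$. For any distribution $\PP$,
$$
\risk(\hat f)\le C_p\,\frac{\kappa_p(\Delta)+\ln(1/\delta)}{\ell},
\qquad
\kappa_p(\Delta):=\inf_{t\ge1}\Big\{t+\ell\,\PP\big[(K\|x\|/\Delta)^q>t\big]\Big\}.
$$
Conversely, take the space $\ell_p$, for which $K=1$. For every law $\nu$ on $[0,\infty)$ and all $\ell$ and $\Delta$, the $\Delta$-separable distributions with $\|x\|\sim\nu$ are $\lfloor\kappa_p(\Delta)/2^{q+1}\rfloor$-hard.
\end{theorem}

For example, if $\PP[\|x\|>u]\le(r/u)^s$ for all $u>0$, where $s>0$ is arbitrary, then balancing the two terms gives $\kappa_p\le1+2(\ell(Kr/\Delta)^s)^{q/(q+s)}$.

Our second result concerns features that decay according to a power law. The entries may be dependent, and each of them may itself be heavy-tailed.

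\begin{theorem}[Heavy-Tailed Features]\label{thm:heavy}
Let $\alpha>1/2$ and $2\le s\le\infty$, and let $x=(\phi_1,\phi_2,\dots)\in\ell_2$ satisfy $\|\phi_j\|_{L_s(\PP)}\le Aj^{-\alpha}$ for all $j$, where $A>0$. Then
$$
\risk(\hat f)\le C_\alpha\,\frac{1+d_*+\ln(1/\delta)}{\ell},
\qquad
d_*:=\Big(\frac{A\,\ell^{1/s}}{\Delta}\Big)^{\frac1{\alpha+1/s}}.
$$
Conversely, if $d_*\ge4$, the $\Delta$-separable distributions satisfying the hypothesis are $d$-hard for some $d\ge\min(d_*/8,\ell/2)$.
\end{theorem}

The hypothesis of~\cite[Theorem 1]{MN} is the case $s=\infty$, $\alpha>1$. There the rate $\tilde O(A/(\Delta\sqrt\ell))$ is replaced by the optimal rate $(A/\Delta)^{1/\alpha}/\ell$.

Our third result concerns Diffusion Maps.

\begin{theorem}[Spectral Kernels]\label{thm:spectral}
Let the vertices of a finite graph be sampled from a distribution $\mu$. Let $\lambda_j$ and $\psi_j$ be the eigenvalues and eigenfunctions of a reversible Markov chain on the graph, with $\E_\mu\psi_j^2=1$. For an integer $\tau\ge0$, let the feature map be $\Phi(v)=(\lambda_j^\tau\psi_j(v))_{j\ge1}$. Then
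$$
\risk(\hat f)\le\frac C\ell\bigg(\inf_{t\ge1}\Big\{t+\sum_j\ln\Big(1+\frac{\ell\lambda_j^{2\tau}}{t\Delta^2}\Big)\Big\}+\ln\frac1\delta\bigg).
$$
If $|\lambda_j|^\tau\le j^{-\alpha}$ with $\alpha>1/2$, the risk is at most $C_\alpha(1+d_*+\ln(1/\delta))/\ell$, where $d_*=(\ell/\Delta^2)^{1/(2\alpha+1)}$. Conversely, if $\tau\ge1$ and $d_*\ge2$, there is a weighted graph with this decay and uniform $\mu$ on which the $\Delta$-separable labelings are $\min(\lfloor d_*/2\rfloor,\ell)$-hard.
\end{theorem}

No pointwise bound on the eigenfunctions is assumed. Since $\ln(1+u)\le u$, the infimum is at most $1+2r\sqrt\ell/\Delta$, where $r^2=\sum_j\lambda_j^{2\tau}=\E\|\Phi\|^2$. So for every graph the theorem gives (\ref{eq:MN}) without its logarithmic factors. (The proof of~\cite[Theorem 2]{MN} scales the eigenfunctions so that $r\le1$.)

\subsection{Summary of our main technical contribution}

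Theorems~\ref{thm:heavy} and~\ref{thm:spectral} follow from a refinement of Theorem~\ref{thm:tails} in which the bulk of the data may be described by an ellipsoid.

\begin{theorem}[Maximum margin; Upper bound; Hilbert space]\label{thm:hilbert}
For any distribution $\PP$ of labeled points in a Hilbert space,
$$
\risk(\hat f)\le C\,\frac{\kappa(\Delta)+\ln(1/\delta)}{\ell},
$$
where
$$
\kappa(\Delta):=\inf_{t\ge1,\;Q}\Big\{t+\ln\det(I+Q)+\ell\,\PP\big[\ip{x}{(I+Q)^{-1}x}>t\Delta^2\big]\Big\}
$$
and $Q$ ranges over positive semidefinite operators of finite rank.
\end{theorem}

As in~\cite{HK}, the proof counts the subsets of a sample that are entirely misclassified once they are deleted. We count them by a different method. We choose one at random and observe its classifier in Gaussian noise. The optimality conditions force the posterior variance to decay exponentially in the signal-to-noise ratio, and the integral of this variance controls the entropy of the choice. Points outside the ellipsoid may be support vectors, but their lengths never enter the argument.

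Theorems~\ref{thm:tails} and~\ref{thm:hilbert} remain true when $\PP$ is replaced by the empirical distribution in $\kappa_p$ and $\kappa$ (Appendix~\ref{sec:empirical}). In particular, if $R_1\ge\dots\ge R_\ell$ are the sorted norms of the training points, then
\begin{equation}\label{eq:trimmed}
\risk(\hat f)\le\frac{C_p}{\ell}\Big(\min_{1\le j\le\ell}\big\{j+(KR_j/\Delta)^q\big\}+\ln\frac1\delta\Big).
\end{equation}
Up to the constant, (\ref{eq:HK}) is the term $j=1$ in the Hilbert case without an offset.

\subsection{Maximum margin classifiers and gap-tolerant classifiers}

The bounds of~\cite{MN} come from the annealed entropy $H_\gamma(\ell)$ of gap-tolerant classifiers with margin $\gamma$. That approach needs only type $p$, which is weaker than $p$-uniform smoothness, and it covers all classifiers with a given margin. It too has a sharp form.

\begin{theorem}[Annealed entropy; Banach space]\label{thm:entropy}
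Let the data lie in a Banach space of type $p\in(1,2]$ with constant $T$. Put $q=p/(p-1)$, $u=(\|x\|/\gamma)^q$, and
$$
\Psi(\gamma):=\inf_{t>0}\Big\{(3T)^q\,t+\ell\,\E\big[e^{-t/u}\mathbf 1_{u\ge1}\big]\Big\}.
$$
\begin{enumerate}
\item[(a)] $H_\gamma(\ell)\le\ln2+\Psi(\gamma)$. If $\E\|x\|^s=r^s$ for some $s>0$, then
$$\Psi(\gamma)\le(1+s/q)\big(\ell\,(3Tr/\gamma)^s\big)^{q/(q+s)}.$$
\item[(b)] With probability at least $1-\delta$, for all $\Delta>0$, every classifier with margin $\Delta$ on the sample has risk at most $C(1+\Psi(\Delta/2)+\ln(1/\delta))/\ell$.
\item[(c)] For every law of $\|x\|$ and every $\ell$, some distribution on $\ell_p$ with that law satisfies $\Psi(\gamma)\le C_p(1+H_{\gamma/2}(\ell))$ for all $\gamma>0$.
\end{enumerate}
\end{theorem}

Parts (a) and (b) remove the logarithmic factors from Theorems 3, 4, 6 and 7 of~\cite{MN}. Part (c) says that (a) is sharp for every tail, up to constants and a factor of two in the margin.

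\subsection{Outline of the paper}

Section~\ref{sec:background} gives definitions and reduces the upper bounds to counting. Section~\ref{sec:hilbert} treats Hilbert spaces and proves Theorems~\ref{thm:hilbert}, \ref{thm:heavy} and~\ref{thm:spectral}. Section~\ref{sec:banach} treats Banach spaces and proves Theorems~\ref{thm:tails} and~\ref{thm:entropy}. Sections~\ref{sec:discussion} and~\ref{sec:conclusion} discuss related work and conclude. Appendix~\ref{sec:empirical} proves the empirical bounds.

\section{Background and preliminaries}\label{sec:background}

Let $\BB\ne\{0\}$ be a real separable Banach space, and let $\PP$ be a Borel probability measure on $\BB\times\{\pm1\}$. A \emph{classifier} is a function $f(x)=\ip wx+b$ with $w\in\BB^*$ and offset $b\in\R$. It \emph{errs} on $(x,y)$ if $yf(x)\le0$, and $\risk(f)$ is the probability that it errs. It has \emph{margin $\Delta$} on a set of labeled points if $\|w\|\le1/\Delta$ and $yf(x)\ge1$ on that set. The distribution $\PP$ is \emph{$\Delta$-separable} if some classifier has margin $\Delta$ on a set of full measure. The events below that quantify over classifiers are analytic, hence universally measurable.

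The \emph{maximum margin classifier} $\hat f$ of a separable sample minimizes $\|w\|$ subject to $y_if(x_i)\ge1$ for all $i$. If all labels equal $y$, we take $\hat f\equiv y$. Otherwise a minimizer exists by weak$^*$ compactness. It is unique if the dual norm is strictly convex, since then $w$ is unique and each label has an active constraint. For the version without an offset, impose $b=0$ and drop the convention on constant labels. The proofs of the upper bounds apply to that version unchanged.

\begin{definition}[Smoothness and type]
The space $\BB$ is \emph{$p$-uniformly smooth} with constant $K$ if, for all $x,x'$,
$$\tfrac12\big(\|x+x'\|^p+\|x-x'\|^p\big)\le\|x\|^p+K^p\|x'\|^p.$$
It has \emph{type $p$} with constant $T$ if $\E\|\sum_i\epsilon_ix_i\|^p\le T^p\sum_i\|x_i\|^p$ for all finite sequences $(x_i)$, where the $\epsilon_i$ are independent uniform signs.
\end{definition}

Necessarily $K,T\ge1$. Both equal $1$ for Hilbert spaces with $p=2$, and for $\ell_p$ with $1<p\le2$ by Clarkson's inequality.

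\begin{definition}[Annealed entropy]
Let $N_\gamma(x_1,\dots,x_n)$ be the number of $\epsilon\in\{\pm1\}^n$ for which some classifier with $\|w\|\le1$ satisfies $\epsilon_if(x_i)\ge\gamma$ for all $i$. The annealed entropy is $H_\gamma(n):=\ln\E N_\gamma(x_1,\dots,x_n)$, with the $x_i$ drawn independently from $\PP$.
\end{definition}

Suppose that a set $\CC_\Delta(S)$ of classifiers is attached to each sample $S$ of size $\ell$. We assume that it does not depend on the order of $S$ and that it shrinks as $\Delta$ grows.

\begin{definition}[Removable sets]
Fix $\Delta$, a Borel set $U\subseteq\BB$, a label $y$, and $\ell+k$ labeled points. A set $B$ of $k$ indices is \emph{removable} if $x_i\in U$ and $y_i=y$ for all $i\in B$, and some classifier in $\CC_\Delta((x_i,y_i)_{i\notin B})$ errs on every point of $B$.
\end{definition}

The next lemma is the ghost-sample argument of~\cite{HK}, in the form that we need.

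\begin{lemma}[From counting to risk]\label{lem:ghost}
Let $g(\Delta)\ge0$ be deterministic. Suppose that for every $\Delta$ and every integer $k$ with $g(\Delta)<k\le\ell$ there is a set $U$ such that $\ell\,\PP[x\notin U]\le k$ and, for each label, the expected number of removable sets among $\ell+k$ independent points is at most $e^{3k}$. Then with probability at least $1-\delta$, for all $\Delta$ and all $f\in\CC_\Delta(S)$,
$$\risk(f)\le111\,\frac{g(\Delta)+\ln(4/\delta)+1}{\ell}.$$
\end{lemma}

\begin{proof}
Fix $\Delta,k,U$ and a label $y$. Let $\pi$ be the probability that some $f\in\CC_\Delta(S)$ errs on a subset of $U\times\{y\}$ of measure greater than $e^4k/\ell$. Draw $k$ further points. They form a removable set with probability at least $\pi(e^4k/\ell)^k$. By exchangeability, this probability is at most $e^{3k}/\binom{\ell+k}{k}\le e^{3k}(k/\ell)^k$. Hence $\pi\le e^{-k}$.

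Since $1+2e^4<111$, the event that some $f\in\CC_\Delta(S)$ has risk above $111k/\ell$ has probability at most $2e^{-k}$. For $k>\ell$ it is empty. For fixed $k$ these events are nested in $\Delta$, so their union over $\{\Delta:g(\Delta)<k\}$ also has probability at most $2e^{-k}$. These probabilities sum to less than $\delta$ over $k>\ln(4/\delta)$. For each $\Delta$, now use the least integer $k>\max(g(\Delta),\ln(4/\delta))$.
\end{proof}

Except in Section~\ref{sec:entropy}, $\CC_\Delta(S)$ is $\{\hat f\}$ if $S$ is separable with margin $\Delta$, and is empty otherwise. For removable $B$, write $f_B=(w_B,b_B)$ for the maximum margin classifier of the points outside $B$. By symmetry we always take $y=+1$. The offset is not penalized, so we first confine it to a short interval.

\begin{lemma}[Offsets]\label{lem:offset}
Suppose that there are $N\ge1$ removable sets and that $|\ip{w_B}x|\le M$ for all of them and all $x\in U$, where $M\ge1$. Then there is a family of at least $N/(6M)$ removable sets whose offsets lie in an interval of length $1/2$. For $B,B'$ in this family and $i\in B'\setminus B$,
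\begin{equation}\label{eq:gap}
\ip{w_B-w_{B'}}{x_i}\ge\tfrac12\big(f_B(x_i)-f_{B'}(x_i)\big)\ge\tfrac12 .
\end{equation}
In particular, the vectors $w_B$ in this family are distinct.
\end{lemma}

\begin{proof}
Since $f_B\le0$ at some point of $U$, we have $b_B\le M$. If $b_B<-M$, then $f_B<0$ on $U$, so $B$ consists of all the positive points in $U$. At most one $B$ is of this kind. Covering $[-M,M]$ by $\lceil4M\rceil$ intervals of length $1/2$ therefore divides the removable sets into at most $6M$ classes. Take the largest. For $i\in B'\setminus B$ we have $f_B(x_i)\ge1$ and $f_{B'}(x_i)\le0$, while $|b_B-b_{B'}|\le1/2$. This gives (\ref{eq:gap}).
\end{proof}

Our lower bounds on the risk use the standard argument of~\cite{EHKV}.

\begin{lemma}[Hardness]\label{lem:hard}
Fix a law of $x$ and disjoint sets $A_1,\dots,A_d$, each of probability $1/(2\ell)$. For $J\subseteq\{1,\dots,d\}$, label $\bigcup_{j\in J}A_j$ positive and everything else negative. These $2^d$ distributions are $d$-hard.
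\end{lemma}

\begin{proof}
Choose $J$ uniformly. The sample misses $A_j$ with probability at least $1/2$, and in that case the label of $A_j$ is independent of the learner's output. The measure of the errors inside $\bigcup_jA_j$ thus has mean at least $d/(8\ell)$. It never exceeds $d/(2\ell)$, so it is at least $d/(16\ell)$ with probability at least $1/7$. The same then holds for some fixed $J$.
\end{proof}

Finally, we need the I-MMSE identity of Guo, Shamai and Verd\'u~\cite[Theorem 2]{GSV}. Let $X$ be a finitely supported random vector in a Euclidean space, let $Z$ be an independent standard Gaussian vector, and let $Y_\beta=\sqrt\beta X+Z$. The identity states that the mutual information satisfies $\frac{d}{d\beta}\mathrm I(X;Y_\beta)=\frac12\E\|X-\E[X\mid Y_\beta]\|^2$. As $\beta\to\infty$, $\mathrm I(X;Y_\beta)$ tends to the Shannon entropy $\mathrm H(X)$, so
\begin{equation}\label{eq:immse}
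\mathrm H(X)=\mathrm I(X;Y_1)+\frac12\int_1^\infty\E\|X-\E[X\mid Y_\beta]\|^2\,d\beta .
\end{equation}

\section{Maximum margin classifiers in Hilbert spaces}\label{sec:hilbert}

We first derive Theorem~\ref{thm:hilbert} from a bound on the number of removable sets. We then prove that bound and give the two applications.

\subsection{Bound on the risk: proof of Theorem~\ref{thm:hilbert}}

\begin{proof}
Let $k>250\kappa(\Delta)$. Choose $t$ and $Q$ for which the expression defining $\kappa(\Delta)$ is at most $k/250$, and put
\begin{equation}\label{eq:U}
U=\{x:\ip x{(I+Q)^{-1}x}\le t\Delta^2\}.
\end{equation}
Then $\ell\,\PP[x\notin U]\le k$, and by Lemma~\ref{lem:countH} below there are at most $e^{3k}$ removable sets. Apply Lemma~\ref{lem:ghost} with $g=250\kappa$, and note that $\kappa\ge1$.
\end{proof}

\subsection{Bound on the number of removable sets in Hilbert spaces}

\begin{lemma}[Removable sets; Upper bound; Hilbert space]\label{lem:countH}
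Let $U$ be given by (\ref{eq:U}) with $t\ge1$, and let $D=\ln\det(I+Q)$. Any $\ell+k$ labeled points have at most $\exp(2k+250(t+D))$ removable sets.
\end{lemma}

\begin{proof}
Work in the finite-dimensional span of the points and the range of $Q$, which contains every $w_B$. Let $G=I+Q$, and use coordinates in which $G$ is diagonal, with entries $G_j\ge1$. Divide all points by $\sqrt t\Delta$. Then $U=\{x:\ip x{G^{-1}x}\le1\}$, and $\|w_B\|^2\le t$ for every removable $B$. Let $N\ge1$ be the number of removable sets.

\emph{Step 1: optimality conditions.}
For each removable $B$, fix Karush--Kuhn--Tucker multipliers $a_i^B\ge0$. They vanish unless $i\notin B$ and $y_if_B(x_i)=1$. They satisfy $w_B=\sum_ia_i^By_ix_i$ and, when there is an offset, $\sum_ia_i^By_i=0$. Thus $\ip{w_B}{w}=\sum_ia_i^By_if(x_i)$ for every classifier $f=(w,b)$. Taking $f=f_B$ gives $\sum_ia_i^B=\|w_B\|^2\le t$. Taking $f=f_{B'}$, which satisfies all constraints outside $B'$, gives
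\begin{equation}\label{eq:kkt}
\ip{w_B}{w_B-w_{B'}}=\sum_ia_i^B\big(1-y_if_{B'}(x_i)\big)\le\sum_{i\in B'}a_i^B\big(1-f_{B'}(x_i)\big).
\end{equation}

\emph{Step 2: passing to a subfamily.}
Points of $U$ have squared norm at most $\max_jG_j\le e^D$, so Lemma~\ref{lem:offset} applies with $M=\sqrt{te^D}$. For $B$ in the resulting family, the set $L_B=\{i:a_i^B>1/128\}$ is disjoint from $B$ and has at most $128t$ elements. A uniformly random set of indices contains $B$ and avoids $L_B$ with probability at least $2^{-k-128t}$. Some fixed set of indices therefore does so for at least this fraction of the family. We obtain a family $\FF$ that satisfies (\ref{eq:gap}), has
\begin{equation}\label{eq:sub}
\ln N\le\ln|\FF|+\ln(6M)+(k+128t)\ln2,
\end{equation}
and has $a_i^B\le1/128$ whenever $B,B'\in\FF$ and $i\in B'$.

\emph{Step 3: the posterior variance.}
Let $B$ be uniform on $\FF$, let $X=G^{1/2}w_B$, and let $Y=\sqrt\beta X+Z$ with $\beta\ge1$. We claim that
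\begin{equation}\label{eq:decay}
v(\beta):=\E\|w_B-\E[w_B\mid Y]\|^2\le4(t+k/128)\,e^{-\beta/32}.
\end{equation}
Given $Y$, draw $B'$ from the conditional law of $B$, independently of $B$. Then $v(\beta)=\E\ip{w_B}{w_B-w_{B'}}$. The pairs $(B,Y)$ and $(B',Y)$ have the same law, so $Z':=Y-\sqrt\beta G^{1/2}w_{B'}$ is a standard Gaussian vector independent of $B'$. Put
$$
\xi_i=\beta^{-1/2}\ip Z{G^{-1/2}x_i},\qquad \xi_i'=\beta^{-1/2}\ip{Z'}{G^{-1/2}x_i}.
$$
Then $\ip{w_B-w_{B'}}{x_i}=\xi_i'-\xi_i$. If $x_i\in U$, each of $\xi_i$ and $\xi_i'$ is a centered Gaussian variable of variance at most $1/\beta$.

Suppose that $i\in B'$ and $a_i^B>0$. Then $i\notin B$ and $f_B(x_i)=1$, so (\ref{eq:gap}) gives
$$
1\le1-f_{B'}(x_i)\le2(\xi_i'-\xi_i)\le4\max(|\xi_i|,|\xi_i'|).
$$
Hence $1-f_{B'}(x_i)\le\chi(\xi_i)+\chi(\xi_i')$, where $\chi(z)=4|z|\mathbf 1_{|z|\ge1/4}$. By (\ref{eq:kkt}) and Step 2,
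$$
\ip{w_B}{w_B-w_{B'}}\le\sum_{i:\,x_i\in U}a_i^B\chi(\xi_i)+\frac1{128}\sum_{i\in B'}\chi(\xi_i').
$$
In the first sum the $\xi_i$ are independent of $B$. In the second the $\xi_i'$ are independent of $B'$. Since $\chi$ is nondecreasing in $|z|$, a centered Gaussian $\xi$ of variance at most $1/\beta$ has
$$\E\chi(\xi)\le\frac4{\sqrt\beta}\sqrt{\frac2\pi}\,e^{-\beta/32}\le4e^{-\beta/32}.$$
Taking expectations proves (\ref{eq:decay}).

\emph{Step 4: the entropy.}
The $w_B$ are distinct, so $\mathrm H(X)=\ln|\FF|$. We bound the two terms of (\ref{eq:immse}). Differential entropy is subadditive, and the Gaussian maximizes it for a given second moment. Together with $1+G_jz\le G_je^z$ for $z\ge0$, this gives
$$
\mathrm I(X;Y_1)\le\frac12\sum_j\ln\big(1+G_j\E(w_B)_j^2\big)\le\frac{D+t}2 .
$$
Write $v(\beta)=\sum_jv_j(\beta)$ by coordinates. The integrand in (\ref{eq:immse}) is $\sum_jG_jv_j(\beta)$. Each term is at most $1/\beta\le1$, because $Y_j/\sqrt\beta$ estimates $X_j$ with mean squared error $1/\beta$. Therefore
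$$
\sum_jG_jv_j(\beta)\le e^{\beta/64}v(\beta)+\#\{j:G_j>e^{\beta/64}\}.
$$
By (\ref{eq:decay}), the first term integrates to at most $256t+2k$. The second integrates to at most $64\sum_j\ln G_j=64D$. Thus $\ln|\FF|\le k+129t+33D$. Since $\ln(6M)\le3t+D$, inequality (\ref{eq:sub}) gives $\ln N\le2k+221t+34D$.
\end{proof}

\subsection{Learning with heavy-tailed features: proof of Theorem~\ref{thm:heavy}}

\begin{proof}
Let $d=\lceil d_*\rceil$ and $c=2\alpha/(2\alpha-1)$. Let $I+Q$ be diagonal with entries $\max(1,(d/j)^{2\alpha})$. Then $\ln\det(I+Q)=2\alpha\ln(d^d/d!)\le2\alpha d$. By Minkowski's inequality,
$$
\big\|\ip x{(I+Q)^{-1}x}\big\|_{L_{s/2}}\le A^2\Big(d^{1-2\alpha}+\sum_{j>d}j^{-2\alpha}\Big)\le cA^2d^{1-2\alpha}.
$$
Take $t=cd$. If $s<\infty$, Markov's inequality and $d\ge d_*$ give
$$
\ell\,\PP\big[\ip x{(I+Q)^{-1}x}>t\Delta^2\big]\le\ell\,(Ad^{-\alpha}/\Delta)^s\le d.
$$
If $s=\infty$, this probability is zero. Thus $\kappa(\Delta)\le(c+2\alpha+1)d$, and Theorem~\ref{thm:hilbert} gives the upper bound.

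For the converse, let $d$ be the largest power of two not exceeding $\min(d_*/4,\ell)$. Let $h_1,\dots,h_d\in\{\pm1\}^d$ be the rows of a Hadamard matrix. Give mass $1/(2\ell)$ to each point $2\Delta h_j$, and the remaining mass to the origin. Since $\alpha+1/s>1/2$, we have $2d^{\alpha+1/s}\le A\ell^{1/s}/\Delta$. Hence each of the first $d$ coordinates has $L_s$ norm $2\Delta(d/(2\ell))^{1/s}\le Ad^{-\alpha}$, and the others vanish. For every $J$, the classifier $-1+(\Delta d)^{-1}\sum_{j\in J}\ip{h_j}x$ realizes the labeling of Lemma~\ref{lem:hard} with margin $\Delta$.
\end{proof}

\subsection{Learning with spectral kernels: proof of Theorem~\ref{thm:spectral}}

\begin{proof}
Given $t$, let $Q$ be diagonal with entries $\theta_j=\ell\lambda_j^{2\tau}/(t\Delta^2)$. By Markov's inequality,
$$
\ell\,\PP\big[\ip\Phi{(I+Q)^{-1}\Phi}>t\Delta^2\big]\le\sum_j\frac{\theta_j}{1+\theta_j}\le\sum_j\ln(1+\theta_j).
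$$
Thus $\kappa(\Delta)\le t+2\sum_j\ln(1+\theta_j)$, and Theorem~\ref{thm:hilbert} gives the first claim. The second is Theorem~\ref{thm:heavy} with $s=2$ and $A=1$.

For the converse, let $d=\min(\lfloor d_*/2\rfloor,\ell)$, and take $2\ell$ vertices. Let $\Pi_0$ be the operator that averages a function over all vertices. Let $\Pi$ keep its values on the first $d$ vertices and average it over the others. With $\lambda=(d+1)^{-\alpha/\tau}$, the matrix $\lambda\Pi+(1-\lambda)\Pi_0$ is symmetric and stochastic, so it is the random walk on a weighted graph. Its nonzero eigenvalues are $\lambda_1=1$ and $\lambda_2=\dots=\lambda_{d+1}=\lambda$, which have the required decay.

Choose the $\psi_j$ orthonormal in $L_2(\mu)$. A labeling $y$ that equals $-1$ outside the first $d$ vertices lies in the range of $\Pi$. Hence $y=\E y+\sum_{j=2}^{d+1}c_j\psi_j$, with $\sum_jc_j^2=\mathrm{Var}(y)\le2d/\ell$. So $y(v)=\E y+\ip w{\Phi(v)}$, where $w_j=c_j/\lambda^\tau$ and
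$$
\|w\|^2\le\frac{2d(d+1)^{2\alpha}}\ell\le\frac{(2d)^{2\alpha+1}}\ell\le\frac1{\Delta^2}.
$$
Lemma~\ref{lem:hard} completes the proof.
\end{proof}

\section{Maximum margin and gap-tolerant classifiers in Banach spaces}\label{sec:banach}

After a preliminary inequality, we prove Theorem~\ref{thm:tails} and the counting lemma on which it rests. We then prove Theorem~\ref{thm:entropy}.

\subsection{Technical preliminaries}

If $\BB$ is $p$-uniformly smooth with constant $K$, then for all $w,w'\in\BB^*$,
\begin{equation}\label{eq:convex}
\tfrac12\big(\|w+w'\|^q+\|w-w'\|^q\big)\ge\|w\|^q+K^{-q}\|w'\|^q.
\end{equation}
This duality is from~\cite{BCL}. To see it, apply H\"older's inequality to
$$\ip wx+\ip{w'}{x'}=\tfrac12\big(\ip{w+w'}{x+x'}+\ip{w-w'}{x-x'}\big)$$
and take the supremum over $\|x\|^p+K^p\|x'\|^p\le1$.

Let $R>0$ and $F(w)=(KR\|w\|)^q$. By (\ref{eq:convex}), $F$ is strictly convex, and for $0\le\pi\le1/2$,
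\begin{equation}\label{eq:jensen}
(1-\pi)F(w_0)+\pi F(w_1)-F\big((1-\pi)w_0+\pi w_1\big)\ge2\pi\big(R\|w_0-w_1\|/2\big)^q.
\end{equation}
Indeed, the case $\pi=1/2$ is (\ref{eq:convex}), and the left side is concave in $\pi$ and vanishes at $\pi=0$.

\subsection{Learning with arbitrary tails: proof of Theorem~\ref{thm:tails}}

\begin{proof}
Let $c_q=2\cdot4^q\sqrt q$ and $g=(c_q+2)\kappa_p$. If $k>g(\Delta)$, choose $t$ for which the expression defining $\kappa_p(\Delta)$ is at most $k/(c_q+2)$. Let $U=\{x:(K\|x\|/\Delta)^q\le t\}$. Then $\ell\,\PP[x\notin U]\le k$, and by Lemma~\ref{lem:countB} below there are at most $e^{3k}$ removable sets. Lemma~\ref{lem:ghost} gives the upper bound.

For the converse, write $\kappa_p=\kappa_p(\Delta)$. We may assume that $d=\lfloor\kappa_p/2^{q+1}\rfloor\ge1$. Let $\rho\sim\nu$ and $R=\Delta(\kappa_p/2)^{1/q}\ge2\Delta d^{1/q}$. Taking $t=\kappa_p/2$ in the definition of $\kappa_p$ shows that $\rho>R$ with probability at least $\kappa_p/(2\ell)\ge d/(2\ell)$. We can therefore couple $\rho$ with an index $\iota\in\{0,\dots,d\}$ so that each nonzero value has probability $1/(2\ell)$ and occurs only when $\rho>R$. Let $x=\rho e_\iota$, where $e_0,e_1,\dots$ is the standard basis of $\ell_p$. Then $\|x\|\sim\nu$. Put $A_j=\{ze_j:z>R\}$. For every $J$, the classifier $-1+(2/R)\sum_{j\in J}\ip{e_j}x$ realizes the labeling of Lemma~\ref{lem:hard} with margin $\Delta$, because $2d^{1/q}/R\le1/\Delta$.
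\end{proof}

\subsection{Bound on the number of removable sets in Banach spaces}

We adapt the entropy induction of~\cite{HK}. A Jensen gap replaces the variance, and a rescaling argument replaces the inner product identity used there.

\begin{lemma}[Removable sets; Upper bound; Banach space]\label{lem:countB}
Let $\BB$ be $p$-uniformly smooth with constant $K$, let $t\ge1$, and let $U$ be the ball of radius $R=\Delta t^{1/q}/K$. Any $\ell+k$ labeled points have at most $\exp(2k+(c_q+2)t)$ removable sets.
\end{lemma}

\begin{proof}
Lemma~\ref{lem:offset} applies with $M=t$. Let $\FF$ be the family that it provides. With $F(w)=(KR\|w\|)^q$ we have $F(w_B)\le t$. For a nonempty $\GG\subseteq\FF$ and $B$ uniform on $\GG$, put
$$
\bar f=(\bar w,\bar b)=\E f_B,\qquad V(\GG)=\E F(w_B)-F(\bar w)\in[0,t],\qquad O(\GG)=\bigcap_{B\in\GG}B.
$$
We prove by induction on $|\GG|$ that
\begin{equation}\label{eq:induction}
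\ln|\GG|\le c_q\sqrt{tV(\GG)}+2\big(k-|O(\GG)|\big).
\end{equation}
The case $\GG=\FF$ gives the lemma, since $\ln(6t)\le2t$.

The case $|\GG|=1$ is trivial. Otherwise $V=V(\GG)>0$, since the $w_B$ are distinct and $F$ is strictly convex. Let $\pi_i$ be the probability that $i\in B$. An index $i$ with $\pi=\pi_i\in(0,1)$ splits $\GG$ into $\GG_1=\{B:i\in B\}$ and $\GG_0=\GG\setminus\GG_1$. Let $\bar f_1$ and $\bar f_0$ be their mean classifiers, with linear parts $\bar w_1$ and $\bar w_0$. Then
$$
(1-\pi)V(\GG_0)+\pi V(\GG_1)=V-\Gamma,\qquad\Gamma:=(1-\pi)F(\bar w_0)+\pi F(\bar w_1)-F(\bar w)\ge0.
$$
Also $\ln|\GG|=h(\pi)+(1-\pi)\ln|\GG_0|+\pi\ln|\GG_1|$, where $h$ is the binary entropy. Both $O(\GG_0)$ and $O(\GG_1)$ contain $O(\GG)$, and the second also contains $i\notin O(\GG)$. The induction hypothesis and concavity of the square root give
$$
\ln|\GG|\le h(\pi)+c_q\sqrt{tV}-\frac{c_q\Gamma}2\sqrt{\frac tV}+2\big(k-|O(\GG)|\big)-2\pi .
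$$
It is therefore enough to find such an index with
\begin{equation}\label{eq:goal}
h(\pi)\le2\pi+\frac{c_q\Gamma}2\sqrt{\frac tV}.
\end{equation}

Any $i\notin O(\GG)$ with $\pi_i\ge1/2$ will do. Suppose that there is none, and let
$$\eta=\max_{i\notin O(\GG)}\big(1-y_i\bar f(x_i)\big)_+.$$
We claim that $V\le qt\eta$. This is clear if $\eta\ge1$. If $\eta<1$, then $\bar f/(1-\eta)$ satisfies every constraint outside $O(\GG)$, and so it is feasible for each of the problems defining the $f_B$. Minimality of $\|w_B\|$ gives $F(\bar w)\ge(1-\eta)^qF(w_B)\ge F(w_B)-qt\eta$. Averaging over $B$ proves the claim.

In particular $\eta>0$. Let $i$ attain the maximum. Some $f_B$ violates the $i$th constraint, so $0<\pi=\pi_i<1/2$, $x_i\in U$ and $y_i=1$. Since $\bar f_0(x_i)\ge1$ and $\bar f_1(x_i)\le0$, their difference $m$ is at least $1$, and
$$\eta=1-\bar f_0(x_i)+\pi m\le\pi m.$$
The offsets of $\bar f_0$ and $\bar f_1$ differ by at most $1/2$, so $R\|\bar w_0-\bar w_1\|\ge m/2$. By (\ref{eq:jensen}), $\Gamma\ge2\pi(m/4)^q$. Therefore
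$$
\frac{c_q\Gamma}2\sqrt{\frac tV}\ge\frac{c_q4^{-q}\pi m^q}{\sqrt{q\pi m}}\ge2\sqrt\pi\ge\pi\ln\frac e\pi\ge h(\pi).
$$
This proves (\ref{eq:goal}), and hence (\ref{eq:induction}).
\end{proof}

\subsection{Bounds on the annealed entropy: proof of Theorem~\ref{thm:entropy}}\label{sec:entropy}

We use Pajor's lemma~\cite{Pajor}: a family of sign vectors shatters at least as many sets of coordinates as it has members. This lets each point contribute according to its own norm.

\begin{proof}
(a) Let $u_i=(\|x_i\|/\gamma)^q$ and $L=(3T)^q$. Points with $u_i<1$ are less than $2\gamma$ apart, so they share a sign in every labeling counted by $N_\gamma$. By Pajor's lemma, $N_\gamma$ is at most twice the number of subsets of $\{i:u_i\ge1\}$ that these labelings shatter.

Let $J$ be a nonempty such subset. If $\sum_{i\in J}c_i=0$, then testing against a classifier that realizes the signs of the $c_i$ gives $\gamma\sum_i|c_i|\le\|\sum_ic_ix_i\|$. Let $o\in J$ index a point of smallest norm, and let $\sigma=\sum_{i\in J\setminus\{o\}}1/u_i$. For all signs $\epsilon_i$ we obtain
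$$\gamma\sigma\le\Big\|\sum_{i\in J\setminus\{o\}}\epsilon_i\frac{x_i-x_o}{u_i}\Big\|.$$
Now $\|x_i-x_o\|\le2\gamma u_i^{1/q}$ and $p-p/q=1$. The type inequality thus gives $\sigma^p\le(2T)^p\sigma$, that is, $\sigma\le(2T)^q$. Hence $\sum_{i\in J}1/u_i\le(2T)^q+1\le L$. It follows that for every $t>0$,
$$
N_\gamma\le2\sum_{J\subseteq\{i:u_i\ge1\}}\exp\Big(tL-t\sum_{i\in J}\frac1{u_i}\Big)=2e^{tL}\prod_{i=1}^\ell\big(1+e^{-t/u_i}\mathbf 1_{u_i\ge1}\big).
$$
Taking expectations proves that $H_\gamma(\ell)\le\ln2+\Psi(\gamma)$.

For the moment bound we may assume $r>0$. Let $a=s/q$ and $W=(\ell(3Tr/\gamma)^s)^{1/(1+a)}$, and take $t=aW/(eL)$. Since $e^{-z}\le(a/(ez))^a$ for $z>0$, we have $\ell\,\E[e^{-t/u}\mathbf 1_{u\ge1}]\le\ell(L/W)^a(r/\gamma)^s=W$. Thus $\Psi(\gamma)\le(1+a/e)W$.

(b) Let $\CC_\Delta(S)$ consist of all classifiers with margin $\Delta$ on $S$, and let $U=\BB$. Suppose that a set $B$ of positive points is removable by means of $f$. Then $\Delta(f-1/2)$ is at least $\Delta/2$ on the positive points outside $B$, and at most $-\Delta/2$ on all other points. Distinct sets $B$ thus give distinct labelings counted by $N_{\Delta/2}$. For $k\le\ell$, part (a) applied to $\ell+k$ points bounds their expected number by $2e^{2\Psi(\Delta/2)}$. Apply Lemma~\ref{lem:ghost} with $g(\Delta)=1+\Psi(\Delta/2)$.

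(c) Let $x=\rho e_\iota$, where $\rho$ has the given law and $\iota$ is independent and uniform on $\{1,\dots,\ell^2\}$. With probability at least $1/2$, the $\ell$ sampled directions are distinct. In that case any set $J$ of $d$ points with $u_i\ge d$ is separated from the other points by $w=d^{-1/q}\sum_{i\in J}e_{\iota_i}$ and $b=-\gamma/2$, which gives a labeling counted by $N_{\gamma/2}$. So for $1\le d\le\ell$,
$$
\E N_{\gamma/2}\ge\frac12\binom\ell d\PP[u\ge d]^d\ge\frac12\Big(\frac{\ell\,\PP[u\ge d]}d\Big)^d.
$$
With $m=\lceil H_{\gamma/2}(\ell)+\ln2\rceil$, we get $\ell\,\PP[u\ge d]\le de^{m/d}$. This holds trivially for $d>\ell$ as well. Take $t=4m$ in $\Psi$. The range $u\ge m$ contributes at most $em$ to the second term. For each power of two $d\le m$, the range $d\le u<2d$ contributes at most $de^{m/d}e^{-2m/d}\le d$. Hence $\Psi(\gamma)\le(4\cdot3^q+e+2)m$.
\end{proof}

\noindent\textbf{Remark.}
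Type cannot replace smoothness in Theorem~\ref{thm:tails}, if the bound is to hold for every maximizer of the margin. Give $\ell_2\times\R$ the norm $\|x\|_2+|z|$. This space has type $2$, and its dual norm is the maximum of the two component norms. Fix $d$, and let $\Delta=d^{-1/2}$ and $M=\lceil\ell/\ln\ell\rceil$. Give mass $1/3$ to each of the points $(0,\pm\Delta)$, labeled $\pm1$, and mass $1/(3M)$ to each of the positive points $(e_j,\Delta)$, $j\le M$. The number of unseen $e_j$ has mean $\ell^{2/3-o(1)}$ and variance at most its mean. So with probability tending to one, the sample contains both points $(0,\pm\Delta)$ and misses a set $J$ of $d$ indices. The classifier $z/\Delta-\sum_{j\in J}\ip{e_j}x$ then has the maximum possible margin $\Delta$. Its risk is $(1+o(1))\,d\ln\ell/(3\ell)$, although all data have norm at most $2$.

\section{Discussion}\label{sec:discussion}

We describe how the results and the methods relate to earlier work.

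\begin{itemize}
\item The problems, and the idea of separating a bulk from outliers, come from Mahoney and Narayanan~\cite{MN}. The exponent $q/(q+s)$ for a moment of order $s$ already appears, with logarithmic factors, in their bound on the annealed entropy. For $s=p$ and a fixed margin, the leading term can also be obtained from Rademacher averages~\cite{BM}. Theorems~\ref{thm:tails} and~\ref{thm:entropy} treat every tail and come with matching lower bounds.

\item The closest recent work is that of Hanneke and Kontorovich~\cite{HK}. The reduction in Lemma~\ref{lem:ghost} and the scheme of the induction in Lemma~\ref{lem:countB} are theirs. Their count is stated for points in a ball, but its proof uses that bound only for points that can be deleted. With this observation it yields the upper bound of Theorem~\ref{thm:tails} for Hilbert spaces without an offset. They do not treat offsets, Banach spaces or spectral decay.

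\item Other sharp margin bounds assume bounded data. Larsen and Schalburg~\cite{LS} give tight bounds that are uniform over large-margin halfspaces in a Euclidean ball. Ashlagi, Livni, Moran and Waknine~\cite{ALMW} study the optimal sample complexity over the ball of a Banach space, for learners that need not output a linear classifier.

\item Spectral decay enters the margin-adapted dimension of Sabato, Srebro and Tishby~\cite{SST}, whose upper bound decays as $\tilde O(\ell^{-1/2})$. The exponent $2\alpha/(2\alpha+1)$ in Theorem~\ref{thm:spectral} is familiar from margin bounds under entropy conditions~\cite{KP}. Log-determinants appear in the mistake bound of the second-order Perceptron~\cite{CCG}, and Appendix~\ref{sec:empirical} uses the determinant potential from such analyses. Theorem~\ref{thm:hilbert} obtains a bound of this kind for the maximum margin classifier itself, trained on data with arbitrary outliers.

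\item The use of type to bound shattered sets goes back to Gurvits~\cite{Gurvits}, and Theorem~\ref{thm:entropy} uses a weighted form of it. The random selection in Step 2 of Lemma~\ref{lem:countH} is the classical argument for set-pair inequalities, and a related device is used for stable compression in~\cite{BHMZ}. Resampling from the posterior, as in Step 3, is standard in Bayesian estimation. The remark in Section~\ref{sec:entropy} is a version of the usual coupon collector example for consistent learners.
\end{itemize}

\section{Conclusion}\label{sec:conclusion}

On separable data, the maximum margin classifier adapts to the tail of the norm and to power-law decay of the features or the spectrum, and in each case it attains the optimal rate. Our lower bounds are worst-case over the distributions with a given tail or decay, at constant confidence. We do not claim that the upper bounds are tight for each individual distribution, and we have not optimized the constants. An analogue of Theorem~\ref{thm:hilbert} in Banach spaces is left open.

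\appendix
\section{Bounds computed from the sample}\label{sec:empirical}

Let $\hat\kappa$ and $\hat\kappa_p$ be defined as $\kappa$ and $\kappa_p$, with the empirical distribution in place of $\PP$. The next lemma, combined with Theorems~\ref{thm:tails} and~\ref{thm:hilbert} at confidence $\delta/2$, gives their empirical versions. The choice $t=\max(1,(KR_j/\Delta)^q)$ then gives (\ref{eq:trimmed}).

\begin{lemma}[Empirical complexity]
With probability at least $1-\delta$, for all $\Delta>0$,
$$\kappa(\Delta)\le40\hat\kappa(\Delta)+10\lceil\ln(2/\delta)\rceil+10.$$
The same statement holds for $\kappa_p$ and $\hat\kappa_p$.
\end{lemma}

\begin{proof}
Fix an integer $m\ge1$ and a $\Delta$ with $\kappa(\Delta)>10m$. Scan the sample, starting from $Q=0$ and stopping after $m$ selections. Select $x_i$ if $\omega_i:=\ip{x_i}{(I+Q)^{-1}x_i}>m\Delta^2$. In that case add $z_i\otimes z_i$ to $Q$, where $z_i=x_i/\sqrt{\omega_i}$. Each selection doubles $\det(I+Q)$, so $\ln\det(I+Q)\le m$ throughout. By the definition of $\kappa$ with $t=m$, each scanned point is selected with conditional probability at least $8m/\ell$. By comparison with a binomial variable of mean $8m$ and Chernoff's bound, $m$ points are selected with probability at least $1-e^{-3m}$.

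We claim that then $\hat\kappa(\Delta)\ge m/4$. Otherwise some pair $(t',Q')$ has empirical cost below $m/4$. The set $J$ of selected points with $\ip{x_i}{(I+Q')^{-1}x_i}\le t'\Delta^2$ then has more than $3m/4$ elements. Put $\Sigma=\sum_{i\in J}z_i\otimes z_i$. Omitting earlier updates can only increase the factor by which an update multiplies the determinant, so $\det(I+\Sigma)\ge2^{|J|}$. Also $\ip{z_i}{(I+Q')^{-1}z_i}\le t'/m$ for $i\in J$. Hence
\begin{align*}
\tfrac34m\ln2\le\ln\det(I+Q'+\Sigma)&\le\ln\det(I+Q')+\mathrm{tr}\big((I+Q')^{-1}\Sigma\big)\\
&\le\ln\det(I+Q')+t'<m/4,
\end{align*}
a contradiction. For $\kappa_p$, select $x_i$ when $(K\|x_i\|/\Delta)^q>m$. The same probability estimate applies, and $m$ selections force $\hat\kappa_p(\Delta)\ge m$.

For fixed $m$, the events $\{\hat\kappa(\Delta)<m/4\}$ are nested in $\Delta$. Their union over $\{\Delta:\kappa(\Delta)>10m\}$ therefore has probability at most $e^{-3m}$. These probabilities sum to at most $\delta$ over $m\ge m_0:=\lceil\ln(2/\delta)\rceil$. Outside these events, given $\Delta$, let $m$ be the largest integer with $10m<\kappa(\Delta)$. Either $m<m_0$ or $m\le4\hat\kappa(\Delta)$. Since $\kappa(\Delta)\le10(m+1)$, the lemma follows.
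\end{proof}

\end{document}
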